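\documentclass[12pt,letterpaper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Square-Root Law for the Compatibility Constant in Interior-Point Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\noindent {\bf Abstract.} We study separable convex problems in $n$
variables whose objective is $\beta$-compatible with the logarithmic
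barrier of a box. Classical path-following solves them in about
$\beta\sqrt n\log(1/\epsilon)$ Newton steps. For $2\le\beta\le n$ we
give a deterministic interior-point method that needs about
$\sqrt{\beta n}\,\log^2\beta\,\log(1/\epsilon)$ steps. It extends to
polytopes, and its linear systems keep their block-angular form. We
also prove that, once $\beta$ exceeds a multiple of $\log^2 n$, every
randomized method with a local oracle needs
$\Omega(\sqrt{\beta n}/\log n)$ evaluations of the objective. The
complexity of this problem class is therefore $\sqrt{\beta n}$ up to
logarithmic factors.

\section{Introduction}

By how much must a nonlinear objective slow down an interior-point
method? Necoara and Suykens \cite{NecSuy:09} developed a decomposition
method for separable convex problems which admits, on a box
$\prod_j[l_j,u_j]\subset\rset^n$, any convex objective with
\begin{align}
\label{box}
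|\nabla^3 f(x)[h,h,h]|\le\beta\; h^T\nabla^2 f(x)h\;
\Big(\sum_{j=1}^n\frac{h_j^2}{(u_j-x_j)^2}+\frac{h_j^2}{(x_j-l_j)^2}\Big)^{1/2}.
\end{align}
Their analysis leads to $\Oh((1+\beta)\sqrt n)$ iterations for each
halving of the barrier parameter. In their applications $\beta\le3$,
but in general $\beta$ measures how sharply the objective can bend. For
example, on $[0,1]^n$ a sum of any number of terms
$\langle c,x\rangle^{-p}$, with $0\ne c\ge0$ and $p>0$, satisfies
\eqref{box} with $\beta=p+2$. We ask for the true complexity of the
class \eqref{box} as a function of $\beta$ and $n$.

Condition \eqref{box} is a case of the compatibility condition of
Nesterov and Nemirovskii \cite[Section 3.2]{NesNem:94}, whose bound is
also linear in $\beta$. Related conditions appear in
\cite{Zhu:92,HerJar:95}, and inexact versions of the decomposition
method in \cite{TraNec:13,LiuTra:19}. Two other techniques are
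relevant. Cutting-plane methods \cite{Vai:96} need about $n$
evaluations per halving of the error, whatever the value of $\beta$.
Ball acceleration \cite{CarJam:20,Doi:23} minimizes a
quasi-self-concordant function with constant $\beta$ over a unit
Euclidean ball in about $\beta^{2/3}$ steps. Applying it in each Dikin
ellipsoid along the central path suggests the bound
$\beta^{2/3}\sqrt n$. Ignoring logarithms, the benchmark is thus
$\min\{\beta^{2/3}\sqrt n,\,n\}$. The answer turns out to be
$\sqrt{\beta n}$, which is smaller by a power of $n$ whenever
$\beta=n^a$ with $0<a<1$.

We prove the following.\\
(i) For polytopes described by $\nu$ inequalities and
$2\le\beta\le\nu$, the barrier parameter can be halved in
$\Oh(\sqrt{\beta\nu}\log^2\beta)$ steps (Theorem \ref{th_upper}). No
condition number or Lipschitz constant enters this bound.\\
(ii) Each step decomposes over the blocks, with at most $\Oh(\beta)$
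additional coupling rows.\\
(iii) On a box with one equality constraint,
$\Omega(\sqrt{\beta n}/\log n)$ evaluations are necessary for
$C\log^2n\le\beta\le n$, even with randomization and higher
derivatives (Theorem \ref{th_lower}).

The closest work in technique concerns optimization over an $\ell_1$
ball under Euclidean regularity assumptions. It was recently found that
methods which retain all their cuts beat mirror descent in that setting
\cite{BulGuz:26,MarGuz:26}, and that the gain survives acceleration
\cite{MarBul:26,LogGas:26}. We show that the same mismatch of norms is
present along a central path, and we exploit it with an accelerated
level scheme in the spirit of \cite{Lan:15,LogGas:26}. In place of the
Steiner points of \cite{MarGuz:26,LogGas:26} we adapt Vaidya's
volumetric barrier \cite{Vai:96}, which keeps the steps deterministic
and Newton-like. Our outer iteration is a contracting-point step of
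Doikov and Nesterov \cite{DoiNes:20}, here with a vanishing barrier as
the composite term and with a different analysis. The lower bound
starts from the classical maximum of shifted linear functions
\cite{NemYud:83}. Smoothing such a function by additive noise is
standard \cite{AgaHaz:18}; condition \eqref{box} calls for
multiplicative noise.

Section \ref{s_form} states the problem. Section \ref{s_outer} reduces
it to a sequence of subproblems, and Section \ref{s_inner} solves one
subproblem. Section \ref{s_alg} assembles the method and describes its
parallel implementation. Section \ref{s_lower} proves the lower bound.

We write $\one$ for the vector of ones and $a_+=\max\{a,0\}$.
Inequalities between vectors and reciprocals of vectors are
componentwise. The differentials of $f$ are $\nabla f(x)[h]$,
$\nabla^2f(x)[h,h]$ and $\nabla^3f(x)[h,h,h]$. We put
$\omega(\rho)=\rho-\log(1+\rho)$. All constants in $\Oh(\cdot)$ are
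absolute, and arithmetic is exact.

\section{Problem Formulation}
\label{s_form}

The problem of interest is
\begin{align}
\label{prob}
\min\Big\{f(x)=\sum_{i=1}^N f_i(x_i):\ \sum_{i=1}^NB_ix_i=b,\ \
A_ix_i=a_i,\ x_i\in X_i\ \ \forall i\Big\},
\end{align}
where $b\in\rset^m$, each $X_i\subset\rset^{n_i}$ is a bounded polytope
with nonempty interior, and $n=\sum_in_i$. Let $s_j(x)\ge0$,
$j=1,\dots,\nu$, be the affine inequalities defining the sets $X_i$.
For boxes, $\nu=2n$. On the interior of $X=\prod_iX_i$ set
\[
\phi(x)=-\sum_{j=1}^\nu\log s_j(x),\qquad
\|h\|_x^2=\nabla^2\phi(x)[h,h]=\sum_{j=1}^\nu
\frac{\langle\nabla s_j,h\rangle^2}{s_j(x)^2}.
\]
Let $P$ be the set of feasible points in $\text{int}(X)$, and let
$f^*=\inf_Pf$.

\begin{definition}
A convex function $f\in\mathcal C^3(\text{int}(X))$ is
$\beta$-\textit{compatible} if
\[
|\nabla^3f(x)[h,h,h]|\le\beta\,\nabla^2f(x)[h,h]\,\|h\|_x
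\qquad\forall x\in\text{int}(X),\ h\in\rset^n .
\]
\end{definition}

For a box this is \eqref{box}. If each $f_i$ is $\beta$-compatible on
$X_i$, then $f$ is $\beta$-compatible on $X$. The next assumption is in
force in Sections \ref{s_outer}--\ref{s_alg}.

\begin{assumption}
\label{ass}
(i) The function $f$ is $\beta$-compatible, with $2\le\beta\le\nu$.\\
(ii) The equality constraints are linearly independent and $P$ has
more than one point.\\
(iii) We are given $t_0>0$ and a point $x^0\in P$ that minimizes
$f/t_0+\phi$ over $P$ to within $10^{-3}$.
\end{assumption}

Part (iii) is the usual start near the central path. It holds, for
instance, if $x^0$ is the analytic center of $P$ and
$t_0\ge10^3(f(x^0)-f^*)$.

A \textit{step} consists of at most one evaluation of
$(f,\nabla f,\nabla^2f)$ and the inversion of one positive definite
matrix on the null space of the equality constraints. We count all
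steps; no local subproblem is assumed to be solved for free.

\begin{remark}
The bound $(1+\beta)\sqrt n$ quoted in the introduction comes from
applying \cite[Theorem 3.1]{NecSuy:09} to the product of the boxes. The
proof of \cite[Lemma 4.1(ii)]{NecSuy:09} takes a maximum over the
blocks, which would replace $n$ by $\max_in_i$. That is too optimistic:
for $N$ identical blocks, the left side of the inequality in
\cite[Lemma 3.4]{NecSuy:09} is multiplied by $N$, but the square root
on its right side only by $\sqrt N$.
\end{remark}

We use the following standard facts. They are often stated for closed
functions; closedness serves to guarantee the inclusion that we assume
in (ii).

\begin{proposition}[{\cite[Chapter 2]{NesNem:94}, \cite[Section 4.1]{Nes:04}}]
\label{p_sc}
Let $\Gamma$ be a $\mathcal C^3$ function with positive definite
Hessian on an open convex set. Suppose it is self-concordant, that is,
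$|\nabla^3\Gamma[h,h,h]|\le2(\nabla^2\Gamma[h,h])^{3/2}$ everywhere. Fix
$w$ in the domain and let $\|h\|^2=\nabla^2\Gamma(w)[h,h]$.\\
(i) If $w+h$ is in the domain, then
$\Gamma(w+h)\ge\Gamma(w)+\nabla\Gamma(w)[h]+\omega(\|h\|)$.\\
(ii) Suppose the domain contains $\{w+h:\|h\|<1\}$ and the Newton
decrement $\delta=\max_{\|h\|\le1}\nabla\Gamma(w)[h]$ is at most $1/4$.
Then $\Gamma$ has a minimizer $\bar w$ with
$\|w-\bar w\|\le\delta/(1-\delta)$, and the decrement after one full
Newton step is at most $\delta^2/(1-\delta)^2$.
\end{proposition}

\section{Path-Following with Contracted Steps}
\label{s_outer}

Each outer iteration will divide the barrier parameter by $1+\kappa$,
where
\[
\kappa=\tfrac14\sqrt{\beta/\nu}\le\tfrac14 .
\]
Thus the updates become longer as $\beta$ grows. We measure the
resulting change in the slacks by
\[
\Sigma(u)=\sum_{j=1}^\nu\frac{(u_j-1)^2}{u_j}
=\sum_{j=1}^\nu\Big(u_j+\frac1{u_j}-2\Big),\qquad u>0 .
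\]
Clearly $\Sigma(1/u)=\Sigma(u)$, and
\begin{align}
\label{sig}
\max\{u_j,1/u_j\}\le\Sigma(u)+2,\qquad
\|u-\one\|_2\le\sqrt{\Sigma(u)\max\nolimits_ju_j}\le\Sigma(u)+1 .
\end{align}

\subsection{A Neighborhood of the Central Path}

\begin{definition}
A pair $(t,x)$ with $t>0$ and $x\in P$ is \textit{centered} if there is
a vector $p\ge0$ of the form
\[
p=\one+\tfrac14(\bar u-\one)+d,\qquad \bar u>0,\quad
\Sigma(\bar u)\le6\beta,\quad\|d\|_2\le\tfrac1{16},
\]
such that
\begin{align}
\label{cert}
f(y)\ge f(x)+t\sum_{j=1}^\nu p_j\Big(\frac{s_j(y)}{s_j(x)}-1\Big)-t
\qquad\forall y\in P .
\end{align}
\end{definition}

The vector $p$ appears only in the analysis.

\begin{lemma}
\label{l_start}
The pair $(t_0,x^0)$ is centered. Every centered pair satisfies
$f(x)-f^*\le4\nu t$.
\end{lemma}
\begin{proof}
Let $\bar x$ minimize $f/t_0+\phi$ over $P$. By optimality and
convexity,
\begin{align}
\label{opt0}
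f(y)\ge f(\bar x)+t_0\sum_j\big(s_j(y)/s_j(\bar x)-1\big)\qquad\forall y\in P .
\end{align}
With $v_j=s_j(x^0)/s_j(\bar x)-1$, Assumption \ref{ass}(iii) reads
\[
\Big[\frac{f(x^0)-f(\bar x)}{t_0}-\sum_jv_j\Big]
+\Big[\sum_j\big(v_j-\log(1+v_j)\big)\Big]\le10^{-3}.
\]
Both brackets are nonnegative. The second is at least
$\omega(\|v\|_2)$ by Proposition \ref{p_sc}(i), and
$\omega(1/16)>10^{-3}$, so $\|v\|_2\le1/16$. Inserting the bound on the
first bracket in \eqref{opt0} gives \eqref{cert} with $p=\one+v$. Take
$\bar u=\one$ and $d=v$.

For a centered pair, \eqref{cert} gives
$f(x)-f^*\le t(1+\sum_jp_j)$. Since
$\sum_j(\bar u_j-1)\le\Sigma(\bar u)+\nu\le7\nu$, we have
$1+\sum_jp_j\le1+\nu+7\nu/4+\sqrt\nu/16\le4\nu$.
\end{proof}

Fix a centered pair $(t,x)$ and put $t^+=t/(1+\kappa)$. The map
$h\mapsto w=(\langle\nabla s_j,h\rangle/s_j(x))_j$ sends the null space
of the equality constraints bijectively onto a subspace
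$L\subset\rset^\nu$. For $w\in L$ let $x(w)=x+\frac34h$, so that
\[
s_j(x(w))=s_j(x)\big(1+\tfrac34w_j\big).
\]
Thus $P=\{x(w):w\in L,\ w>-\frac43\one\}$. Define
\[
g(w)=\frac4{3t^+}f(x(w)),\qquad G_0(w)=g(w)-\sum_j\log(1+w_j).
\]
The function $G_0$ has a minimizer $w^*$ on the bounded set
$\{w\in L:w>-\one\}$. On this set no slack of $x(w)$ falls below a
quarter of its value at $x$, which is the purpose of the factor $3/4$.
Put $u=\one+w^*$. Then $\nabla g(w^*)[w]=\langle1/u,w\rangle$ for
$w\in L$, and by convexity
\[
D:=g(0)-g(w^*)+\langle1/u,w^*\rangle\ge0 .
\]

\begin{lemma}
\label{l_outer}
(i) $D+\Sigma(u)\le6\beta$ and $G_0(0)-G_0(w^*)\le6\beta$.\\
(ii) If $G_0(w)-G_0(w^*)\le10^{-3}$, then $(t^+,x(w))$ is centered.
\end{lemma}
\begin{proof}
(i) Write $S=\Sigma(u)$. Since
$\langle1/u,w^*\rangle=\langle\one,w^*\rangle-S$ and $\log u_j\le w_j^*$,
\[
D+S=g(0)-g(w^*)+\langle\one,w^*\rangle\ge G_0(0)-G_0(w^*).
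\]
Inequality \eqref{cert} at $y=x(w^*)$ gives
$g(w^*)-g(0)\ge(1+\kappa)\langle p,w^*\rangle-\frac53$. Hence
\[
D+S\le\tfrac53+\kappa\langle\one,\one-u\rangle
+\tfrac{1+\kappa}4\langle\bar u-\one,\one-u\rangle
+(1+\kappa)\langle d,\one-u\rangle .
\]
We bound the three inner products. Keeping only the indices with
$u_j<1$ gives $\langle\one,\one-u\rangle\le\sqrt{\nu S}$, and
$\kappa\sqrt{\nu S}\le(\beta+S)/8$. Next, for all $a,c>0$,
\[
(a-1)(1-c)\le\frac{(a-1)^2}a+\frac{(c-1)^2}c .
\]
Indeed, by symmetry we may assume $a>1>c$. If $ac\le1$, use
$a-1\le1/c-1$; otherwise use $1-c\le1-1/a$. So
$\langle\bar u-\one,\one-u\rangle\le6\beta+S$. Finally,
$\langle d,\one-u\rangle\le(S+1)/16$ by \eqref{sig}. As $\beta\ge2$,
\[
D+S\le\tfrac53+\tfrac18(\beta+S)+\tfrac5{16}(6\beta+S)+\tfrac5{64}(S+1)
\le\tfrac{184}{64}\beta+\tfrac{33}{64}(D+S).
\]
Therefore $D+S\le184\beta/31\le6\beta$.

(ii) With $v_j=(w_j-w_j^*)/u_j$,
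\[
G_0(w)-G_0(w^*)=\big[g(w)-g(w^*)-\langle1/u,w-w^*\rangle\big]
+\Big[\sum_j\big(v_j-\log(1+v_j)\big)\Big].
\]
As in Lemma \ref{l_start}, $\|v\|_2\le1/16$ and
$g(w')\ge g(w)+\langle1/u,w'-w\rangle-10^{-3}$ for all $w'$ in the
domain of $g$. Multiplied by $3t^+/4$, this implies \eqref{cert} for
$(t^+,x(w))$ with the weights
\[
p_j^+=\frac{1+\frac34w_j}{u_j}
=1+\frac14\Big(\frac1{u_j}-1\Big)+\frac34v_j>0 .
\]
They have the required form because $\Sigma(1/u)=S\le6\beta$.
\end{proof}

\subsection{Properties of the Subproblem}

Let $M=100\beta$. Let $\vartheta(s)=-\log s$ for $s\ge2/M$, and continue
$\vartheta$ to the left of $2/M$ by its third-order Taylor polynomial at
that point. (Polynomial continuation of a barrier is a known device;
see e.g.\ \cite{KatLiu:20}.) Then $\vartheta\in\mathcal C^3(\rset)$,
$|\vartheta'''|\le M\vartheta''$, and $\vartheta''\ge M^2/4$ to the left
of $2/M$. Define
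\[
G(w)=g(w)+\sum_j\vartheta(1+w_j)\quad\text{on}\quad
\Dom=\{w\in L:w>-\tfrac76\one\}.
\]
We equip $L$ with the Euclidean norm
\[
|h|^2=\|h\|_2^2+R[h,h],\qquad R=M^{-5}\nabla^2g(0),
\]
and the associated inner product $(\cdot,\cdot)$. Until the end of
Section \ref{s_inner}, gradients, Hessians and the closed balls
$\mathcal B(a,\varrho)$ refer to this structure. The term $R$ will
remove all dependence on the size of $\nabla^2f$.

\begin{lemma}
\label{l_sub}
The point $w^*$ minimizes $G$. With $G^*=G(w^*)$:\\
(i) $|\nabla^3G(w)[h,h,h]|\le M|h|\,\nabla^2G(w)[h,h]$ on $\Dom$, and
$\nabla^2G(0)\preceq M^5I$;\\
(ii) each of $G(0)-G^*$, $|w^*|$ and $\Sigma(\one+w^*)+R[w^*,w^*]$ is
at most $M$;\\
(iii) if $G(w)\le G(0)$, then $w>-\frac{13}{12}\one$;\\
(iv) if $G(w)-G^*\le10^{-3}$, then $w>-\one$ and
$G_0(w)-G_0(w^*)\le10^{-3}$.
\end{lemma}
\begin{proof}
By \eqref{sig}, $u_j\ge1/(7\beta)>4/M$. So $G=G_0$ near $w^*$, and
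$w^*$ minimizes the convex function $G$.

(i) On $\Dom$ we have $s_j(x(w))\ge s_j(x)/8$. Compatibility then gives
$|\nabla^3g[h,h,h]|\le6\beta\|h\|_2\nabla^2g[h,h]$. Add the
corresponding bound for $\vartheta$. The second claim follows from the
definition of $R$.

(ii) Let $\varphi(s)=g(sw^*)$. Since $\|w^*\|_2\le6\beta+1$, we have
$|\varphi'''|\le M^2\varphi''$ on $[0,1]$. Restricting the integral to
$[0,M^{-2}]$,
\[
6\beta\ge D=\int_0^1s\,\varphi''(s)\,ds\ge\frac{\varphi''(0)}{2eM^4}.
\]
Thus $R[w^*,w^*]\le1$, and the claims follow from Lemma
\ref{l_outer}(i).

(iii), (iv) For each $j$, the difference $G(w)-G^*$ is at least
\[
\vartheta(1+w_j)-\vartheta(u_j)-\vartheta'(u_j)(1+w_j-u_j).
\]
If $1+w_j\le-1/12$, this is at least
$\frac12\cdot\frac{M^2}4\cdot\frac1{144}>6\beta\ge G(0)-G^*$, which proves
(iii). If $1+w_j\le u_j/2$, it is at least $\log2-\frac12>10^{-3}$. So in
(iv) we have $1+w_j>2/M$ for all $j$, and $G(w)=G_0(w)$.
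\end{proof}

\section{Solution of the Subproblem}
\label{s_inner}

By Lemma \ref{l_sub}(i), Newton's method is reliable for $G$ at
distances of order $1/M$, while $|w^*|$ may be of order $M$. Ball
acceleration would therefore need about $M^{4/3}$ steps. However,
$\Sigma(\one+w^*)\le M$ also bounds the $\ell_1$ norm of the large
entries of $w^*$. We use this to solve the subproblem in
$\Oh(M\log^2M)$ steps.

\subsection{Deep Cuts from Newton's Method}

Let $K\ge M$. Call $q\in L$ \textit{admissible} if $|q|\le K$ and
$q>-\frac98\one$. As $M\ge200$, such a point has
$\mathcal B(q,8/M)\subset\Dom$.

\begin{lemma}
\label{l_growth}
If $q$ is admissible and $|w-q|\le1/(2M)$, then
\[
|\nabla G(q)|\le\Oh(M^5K^2)\,\big(G(w)-G^*+M^3\big).
\]
\end{lemma}
\begin{proof}
Assume $G^*=0$. Integrating Lemma \ref{l_sub}(i) along a segment in
$\Dom$ shows that, for $|h|\le2/M$,
\begin{align}
\label{taylor}
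\tfrac12e^{-2}\nabla^2G(a)[h,h]\le G(a+h)-G(a)-\nabla G(a)[h]
\le\tfrac12e^2\nabla^2G(a)[h,h].
\end{align}
In particular $G(h)\le G(h)+G(-h)=\Oh(M^3)$ on $\mathcal B(0,1/M)$. Put
$\alpha=1/(4MK)$, $a=(1-\alpha)w$ and $\varrho=\alpha/M$. By convexity,
$0\le G\le V:=G(w)+\Oh(M^3)$ on $\mathcal B(a,\varrho)$. Hence
$|\nabla G(a)|\le V/\varrho$, and the left inequality in
\eqref{taylor}, applied to $\pm h$, gives
$\nabla^2G(a)\preceq\Oh(V/\varrho^2)I$. The right inequality now gives
$G=\Oh(V/\varrho^2)$ on $\mathcal B(a,2/M)$. This ball contains
$\mathcal B(q,1/M)$, so $|\nabla G(q)|=\Oh(MV/\varrho^2)$.
\end{proof}

\begin{lemma}
\label{l_cut}
Given an admissible $q$ and $0<\mu\le1$, one can compute in
$\Oh(\log(K/\mu))$ steps a point $\hat y\in\mathcal B(q,1/M)$ and a unit
vector $\eta$ such that
\[
v\in\Dom,\quad|v|\le K,\quad G(v)\le G(\hat y)-\mu
\qquad\Longrightarrow\qquad(\eta,q-v)\ge\frac1{20M}.
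\]
\end{lemma}
\begin{proof}
For $\lambda>0$ let
$\Gamma_\lambda(w)=\frac{M^2}{4\lambda}\big(G(w)+\frac\lambda2|w-q|^2\big)$.
Its Hessian is at least $\frac{M^2}4I$, so it is self-concordant by
Lemma \ref{l_sub}(i). Its unit Dikin ellipsoid at $w$ lies in
$\mathcal B(w,2/M)$, hence in $\Dom$ when $|w-q|\le1/M$. Its Newton
decrement is
\[
\delta_\lambda(w)=\frac M{2\sqrt\lambda}\,
\big|(\nabla^2G(w)+\lambda I)^{-1/2}(\nabla G(w)+\lambda(w-q))\big| ,
\]
and the triangle inequality gives
$\delta_{\lambda/2}(w)\le2\delta_\lambda(w)+\frac M2|w-q|$.

Let $\lambda_{\min}=\mu/(4K)$. Start from $w=q$ and
$\lambda=\lambda_0:=32M|\nabla G(q)|+\lambda_{\min}$, so that
$\delta_\lambda(w)\le1/64$. While $|w-q|<1/(10M)$ and
$\lambda>\lambda_{\min}$, halve $\lambda$ and take one Newton step.
After the halving the decrement is below $1/12$. By Proposition
\ref{p_sc}(ii) the Newton step restores $\delta_\lambda(w)\le1/64$, and
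its length is at most $1/(6M)$.

At termination, the minimizer $\bar w$ of $\Gamma_\lambda$ is within
$1/(30M)$ of $w$. So $\varrho:=|\bar w-q|\le3/(10M)$, and either
$\varrho\ge1/(15M)$ or $\lambda\le\lambda_{\min}$. Since
$\nabla G(\bar w)=\lambda(q-\bar w)$, every $v\in\Dom$ with $|v|\le K$
satisfies
\begin{align}
\label{prox}
G(v)\ge G(\bar w)+\lambda(q-\bar w,v-\bar w)\ge G(\bar w)-K\lambda .
\end{align}
Taking $v=w^*$ gives $G(\bar w)-G^*\le K\lambda$. By Lemma
\ref{l_growth} and $\lambda\ge\lambda_{\min}/2$, the ratio
$\lambda_0/\lambda$ is bounded by a polynomial in $K/\mu$. So there
were $\Oh(\log(K/\mu))$ halvings.

Continue Newton's method at the final $\lambda$ until the decrement is
at most $\zeta=1/(KM^4)$, and call the result $\hat y$. This takes
$\Oh(\log\log K)$ steps. Then $|\hat y-\bar w|\le4\zeta/M$, and by
convexity $\Gamma_\lambda(\hat y)-\Gamma_\lambda(\bar w)\le2\zeta^2$.
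These two bounds imply $G(\hat y)\le G(\bar w)+\lambda\zeta$.

If $\lambda\le\lambda_{\min}$, then \eqref{prox} gives
$G(v)\ge G(\hat y)-\mu/2$. The implication is vacuous and any $\eta$
will do. Otherwise $\varrho\ge1/(15M)$. For $v$ as in the statement,
\eqref{prox} gives $(q-\bar w,v-\bar w)\le\zeta$, and so
\[
(q-\hat y,q-v)\ge(q-\bar w,q-v)-2K\zeta\ge\varrho^2-3K\zeta\ge0.98\varrho^2 .
\]
Since $|q-\hat y|\le1.01\varrho$, we can take
$\eta=(q-\hat y)/|q-\hat y|$.
\end{proof}

\subsection{A Volumetric Search}

The next lemma bounds the number of deep cuts that can be valid for a
point $w$. The bound does not involve the dimension.

\begin{lemma}
\label{l_search}
There is a deterministic procedure that produces points
$z_0,z_1,\ldots\in L$ with $z_k>-2\cdot\one$, receiving an arbitrary
unit vector $\eta_k$ after each $z_k$, with the following
properties.\\
(i) Each point costs $\Oh(1)$ steps, and $|z_k|=\Oh(k^2)$.\\
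(ii) If $w\in L$, $w>-\one$ and $(\eta_k,z_k-w)\ge200$ for
$k=0,\dots,T-1$, then
\[
T\le7000\,\big(\Sigma(\one+w)+R[w,w]\big).
\]
\end{lemma}
\begin{proof}
At stage $k$ we have affine functions $c_0,\dots,c_{k-1}$, the cuts. On
the set where they are positive and $z>-2\cdot\one$, define
\begin{align*}
\Psi_k(z)&=\sum_{j=1}^\nu\Big(\frac{z_j}2-\log\Big(1+\frac{z_j}2\Big)\Big)
+\frac12R[z,z]-\sum_{l<k}\log c_l(z),\\
H_k(z)&=\nabla^2\Psi_k(z),\qquad V_k(z)=\tfrac12\log\det H_k(z),\\
\Phi_k(z)&=\tfrac1{100}\Psi_k(z)+V_k(z)-V_0(0)-\nabla V_0(0)[z].
\end{align*}

\textit{Estimates for $\Phi_k$.} We have
$H_k=R+\sum_c\nabla c\nabla c^T/c^2$, where $c$ runs over the cuts and
the $\nu$ functions $2+z_j$. By the Cauchy--Binet formula, $\det H_k$ is
a nonnegative combination of products of the log-convex functions
$c^{-2}$. Hence $V_k$ is convex. Fix $z$ and $h$, and put
\[
\rho^2=H_k(z)[h,h],\qquad v_c=\frac{(\nabla c,h)}{c(z)},\qquad
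\sigma_c=\frac{(\nabla c,H_k(z)^{-1}\nabla c)}{c(z)^2}\in[0,1].
\]
Then $\sum_cv_c^2\le\rho^2$ and $\nabla V_k(z)[h]=-\sum_c\sigma_cv_c$. If
all $v_c\ge-1/2$, concavity of $\log\det$ gives
\begin{align}
V_k(z+h)-V_k(z)-\nabla V_k(z)[h]
&\le\tfrac12\text{tr}\big(H_k(z)^{-1}(H_k(z+h)-H_k(z))\big)+\sum_c\sigma_cv_c
\nonumber\\
&=\sum_c\sigma_c\frac{v_c^2(3+2v_c)}{2(1+v_c)^2}
\le\sum_c\frac{2v_c^2}{1+v_c}.
\label{vol}
\end{align}
Also $v-\log(1+v)\le v^2/(1+v)$ for $v>-1$. Together with Proposition
\ref{p_sc}(i) for $\Psi_k$, this yields
\begin{align}
\label{Phi}
\tfrac1{100}\omega(\rho)\le\Phi_k(z+h)-\Phi_k(z)-\nabla\Phi_k(z)[h]\le5\rho^2 .
\end{align}
The left inequality holds on the whole domain, and the right one for
$\rho\le1/2$.

\textit{The procedure.} We maintain that $\nabla\Phi_k(z_k)$ has norm
at most $1/2000$ with respect to $H_k(z_k)^{-1}$. This holds for $z_0=0$,
where $\Phi_0$ and its gradient vanish. On receiving $\eta_k$, set
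\[
c_k(z)=1+\alpha_k(\eta_k,z_k-z),\qquad
\alpha_k=\tfrac1{20}(\eta_k,H_k(z_k)^{-1}\eta_k)^{-1/2}.
\]
Starting at $z_k$, repeatedly move along
$-H_{k+1}^{-1}\nabla\Phi_{k+1}$ by local length $\rho=1/20000$ until the
gradient condition holds for $\Phi_{k+1}$. The point reached is
$z_{k+1}$. By \eqref{Phi}, each move lowers $\Phi_{k+1}$ by at least
$10^{-8}$.

\textit{Progress per cut.} We claim that
\begin{align}
\label{gain}
\inf\Phi_{k+1}\ge\Phi_k(z_k)+2\cdot10^{-4}.
\end{align}
Let $z=z_k+h$ be in the domain of $\Phi_{k+1}$, and let
$\rho^2=H_k(z_k)[h,h]$. Then $c_k(z)\le1+\rho/20$. By \eqref{Phi} and
the formula for the determinant of a rank-one update,
\[
\Phi_{k+1}(z)-\Phi_k(z_k)\ge\frac{\omega(\rho)-\rho/10}{100}
+\frac12\log\Big(1+\frac{\alpha_k^2(\eta_k,H_k(z)^{-1}\eta_k)}{c_k(z)^2}\Big).
\]
For $\rho\ge1/2$ the first term exceeds $4\cdot10^{-4}$. For
$\rho\le1/2$ it is at least $-6\cdot10^{-5}$, its minimum being at
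$\rho=1/9$. In that case $H_k(z)\preceq4H_k(z_k)$ and $c_k(z)\le41/40$,
so the second term is at least
$\frac12\log(1+1/1681)>2.9\cdot10^{-4}$. This proves \eqref{gain}.

(i) We have $\Phi_{k+1}(z_k)\le\Phi_k(z_k)+1/800$. By \eqref{gain},
each cut is followed by $\Oh(1)$ moves. Moreover
$\Phi_k(z_k)\le k/800$. Since $V_k\ge V_0$ and $V_0$ is convex, this
gives $\Psi_k(z_k)\le k/8$. Each cut has value $1$ at the current point
when it is created, and this value at most doubles in a move. Hence
$\log c_l(z_k)\le\Oh(k)$ and $\Psi_0(z_k)=\Oh(k^2)$. Finally,
$H_0(0)\succeq I/4$, so $\Psi_0(z)\ge\omega(|z|/2)$ and
$|z_k|=\Oh(k^2)$.

(ii) We may assume $T\ge1$. Here $c_k(w)\ge1+200\alpha_k$ for all
$k<T$. Thus $w$ is in the domain of $\Phi_T$,
\[
\Psi_T(w)\le\Psi_0(w)\le\tfrac12\big(\Sigma(\one+w)+R[w,w]\big),\qquad
H_T(w)\preceq H_0(w)+200^{-2}\sum_{k<T}\eta_k\eta_k^T .
\]
Linearize $\log\det$ at $H_0(0)$ as in \eqref{vol}, with $v=w/2$. The
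term $H_0(w)$ contributes at most
$\sum_jw_j^2/(2+w_j)\le\Sigma(\one+w)$. Each cut contributes at most
$2\cdot200^{-2}$, because $H_0(0)^{-1}\preceq4I$. Therefore
\[
\Phi_T(w)\le1.005\,\big(\Sigma(\one+w)+R[w,w]\big)+5\cdot10^{-5}\,T .
\]
On the other hand, $\Phi_T(w)\ge2\cdot10^{-4}\,T$ by \eqref{gain}.
\end{proof}

\subsection{The Inner Algorithm}

Put $\theta=1/(4000M)$ and $T=\lceil10^4M\rceil$. By Lemma
\ref{l_search}(i) we can fix $K=\Oh(M^2)$ such that $K\ge M$ and
$|z_k|+4000\le K$ for all $k\le T$, whatever vectors are received.

\begin{algorithm}(Minimization of $G$)\label{alg_inner}\\
Step 0. set $y=0$ and $\Delta=M$\\
Step 1. if $\Delta\le10^{-3}$, \textbf{output} $y$; otherwise set
$\ell=G(y)-\Delta/4$ and restart the procedure of Lemma \ref{l_search}
with $k=0$\\
Step 2. while $G(y)>\ell$ and $k<T$ do

Step 2.1 compute $(\hat y,\eta)$ by Lemma \ref{l_cut} for
$q=(1-\theta)y+\theta z_k$ and $\mu=\theta\Delta/8$

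Step 2.2 if $G(\hat y)\le G(y)-\mu$, replace $y$ by $\hat y$

Step 2.3 otherwise set $\eta_k=\eta$, compute $z_{k+1}$ and increase $k$ by one\\
Step 3. replace $\Delta$ by $3\Delta/4$ and return to Step 1.
\end{algorithm}

\begin{theorem}
\label{th_inner}
Algorithm \ref{alg_inner} returns $y$ with $G(y)-G^*\le10^{-3}$ after
$\Oh(M\log^2M)$ steps.
\end{theorem}
\begin{proof}
The value $G(y)$ never increases, so $y>-\frac{13}{12}\one$ by Lemma
\ref{l_sub}(iii), and $q>-\frac98\one$. The bound $|y|\le K$ is
preserved, since $|\hat y|\le(1-\theta)|y|+\theta(|z_k|+4000)$. Hence
every $q$ is admissible.

We show that $G(y)-G^*\le\Delta$ at each visit to Step 1. This holds
initially, and it is preserved if Step 2 ends with $G(y)\le\ell$.
Suppose Step 2 ends with $k=T$, and assume that $G^*\le\ell-\Delta/4$.
At any execution of Step 2.3 in this loop, the point
$v=(1-\theta)y+\theta w^*$ satisfies $|v|\le K$ and
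\[
G(v)\le G(y)-\theta\Delta/4<G(\hat y)-\mu .
\]
As $q-v=\theta(z_k-w^*)$, Lemma \ref{l_cut} gives
$(\eta_k,z_k-w^*)\ge200$. Lemmas \ref{l_search}(ii) and \ref{l_sub}(ii)
then give $T\le7000M$, a contradiction. So $G^*>\ell-\Delta/4$, and
$G(y)-G^*<\Delta/2$.

Each run of Step 2 has at most $2/\theta+1+T=\Oh(M)$ passes, and each
pass costs $\Oh(\log M)$ steps. Step 2 is run $\Oh(\log M)$ times.
\end{proof}

\section{The Interior-Point Method and Its Parallel Implementation}
\label{s_alg}

\subsection{The Path-Following Algorithm}

\begin{algorithm}(Contracted Path-Following)\label{alg_outer}\\
Step 0. \textbf{input} $(t,x)=(t_0,x^0)$ and $\epsilon>0$\\
Step 1. if $4\nu t\le\epsilon$, \textbf{output} $x$\\
Step 2. set $t^+=t/(1+\kappa)$, form $G$ and compute $y$ by Algorithm
\ref{alg_inner}\\
Step 3. replace $(t,x)$ by $(t^+,x(y))$ and return to Step 1.
\end{algorithm}

\begin{theorem}
\label{th_upper}
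Under Assumption \ref{ass}, Algorithm \ref{alg_outer} returns $x\in P$
with $f(x)-f^*\le\epsilon$ after
\[
\Oh\Big(\sqrt{\beta\nu}\;\log^2\beta\;\log\Big(2+\frac{\nu t_0}\epsilon\Big)\Big)
\]
steps. It evaluates $f$ only at points of $P$.
\end{theorem}
\begin{proof}
By Lemma \ref{l_start}, Theorem \ref{th_inner}, Lemma \ref{l_sub}(iv)
and Lemma \ref{l_outer}(ii), every pair $(t,x)$ is centered. The output
therefore has error at most $4\nu t\le\epsilon$. There are
$\Oh(\sqrt{\nu/\beta}\,\log(2+\nu t_0/\epsilon))$ outer iterations, each
costing $\Oh(\beta\log^2\beta)$ steps. Finally, $x(w)\in P$ for all
$w\in\Dom$.
\end{proof}

\subsection{Parallel Computation}

In the original variables, the forms $|\cdot|^2$, $\nabla^2G$ and $H_0$
are block diagonal, and each cut adds one term of rank one. So every
matrix to be inverted has the form
$\text{diag}(E_1,\dots,E_N)+C^TC$, with $E_i\succ0$. The matrix $C$ has
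$k$ rows, where $k=0$ in Lemma \ref{l_cut} and $k=\Oh(\beta)$ in Lemma
\ref{l_search}. Split $C$ into column blocks $C_i$, and let
\begin{align*}
Q_i&=E_i^{-1}-E_i^{-1}A_i^T(A_iE_i^{-1}A_i^T)^{-1}A_iE_i^{-1},\\
\hat B_i&=\begin{bmatrix}B_i\\C_i\end{bmatrix},\qquad
Z=\begin{bmatrix}0&0\\0&I_k\end{bmatrix}+\sum_{i=1}^N\hat B_iQ_i\hat B_i^T .
\end{align*}
Put $Q=\text{diag}(Q_i)$ and $\hat B=[\hat B_1\cdots\hat B_N]$. Block
elimination shows that the inverse on the null space of the equality
constraints is $Y=Q-Q\hat B^TZ^{-1}\hat BQ$. For $k=0$, the matrix $Z$
has the same form as the dual Hessian in \cite{NecSuy:09}.

The numbers $\sigma_c$ that define $\nabla V_k$ require only the diagonal
blocks of $Y$ and the matrix $CYC^T$. The latter equals $I_k$ minus the
lower right block of $Z^{-1}$. For boxes, a step thus costs block $i$
at most one evaluation of $f_i$ and its derivatives, and
$\Oh(n_i(n_i+m+k)^2)$ operations. The coordinator sums the
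contributions and spends $\Oh((m+k)^3)$ operations. If $\beta=\Oh(m)$,
this is the order of the dense linear algebra in one iteration of
\cite{NecSuy:09}.

\section{A Matching Lower Bound}
\label{s_lower}

We now take one block, $X=[0,1]^n$, and the single constraint
$\sum_ix_i=1$. A method learns about $f$ through a \textit{local
oracle}: it may query any point of $\text{int}(X)$, feasible or not, and
the reply depends only on the germ of $f$ at that point. It must output
a feasible point. The notation of this section is independent of
Sections \ref{s_outer}--\ref{s_alg}.

\subsection{A Family of Compatible Functions}

Let $n$ be large, $k=\lceil8\log_2n\rceil$ and $1/n\le r\le1/2$. Let
$W_1,\dots,W_n$ be independent random variables in $[1-r,1+r]$ with
density
\[
p(w)=\frac{c_k}r\Big(1-\frac{(w-1)^2}{r^2}\Big)_+^k ,
\]
and let $S(w)=\Pr(W_1>w)$. For $\xi\in\rset^n_+$ and $0\ne x\ge0$ define
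\begin{align*}
\psi(x)&=\Ex\min_i(\xi_i+x_iW_i),\qquad
\varphi(x)=-\psi(x)+n^{-2}\sum_ix_i\log x_i,\\
f_\xi(x)&=\langle\one,x\rangle\,\varphi\big(x/\langle\one,x\rangle\big).
\end{align*}
Minimizing $f_\xi$ over the simplex is a smoothed water-filling problem.
The perspective transformation makes infeasible queries no more useful
than feasible ones.

\begin{lemma}
\label{l_compat}
For all sufficiently large $n$ and all $\xi\ge0$, the function $f_\xi$
is $(340k^2/r)$-compatible on $[0,1]^n$.
\end{lemma}
\begin{proof}
\textit{The density.} Put $\Lambda=4k/r$ and $\delta=\Lambda^22^{-k}$.
Since $\int_{-1}^1(1-s^2)^kds\ge2/(k+1)$, we have $c_k\le k$ and
$p\le\Lambda$. Distinguishing whether $1-(w-1)^2/r^2\ge1/2$ or not gives
$|p'|\le\Lambda p+\delta$. Integrating from either end of the support,
\begin{align}
\label{dens}
p\le\Lambda\min\{S,1-S\}+\delta\le2\Lambda S(1-S)+\delta .
\end{align}

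\textit{Derivatives of $\psi$.} Fix $x>0$ and $h$. Order the coordinates
so that $x_1\le\dots\le x_n$, and let $\bar v=\max_i|h_i|/x_i$. For
$\tau>0$ write
\[
w_i=\frac{\tau-\xi_i}{x_i},\qquad U_{ij}=h_iw_i-h_jw_j,\qquad
\Pi_I=\prod_{l\notin I}S(w_l).
\]
Then $\psi=\int_0^\infty\prod_lS(w_l)\,d\tau$ is of class $\mathcal C^3$,
and
\[
\nabla\psi[h]=\sum_i\int p(w_i)\,h_iw_i\,\Pi_i\,dw_i .
\]
When $x$ moves along $h$ with $w_i$ held fixed, $w_l$ has derivative
$U_{il}/x_l$. Differentiating and combining the terms $(i,j)$ and $(j,i)$,
we obtain
\[
Q:=-\nabla^2\psi[h,h]=\sum_{i<j}Q_{ij},\qquad
Q_{ij}=\int\frac{p(w_i)p(w_j)}{x_ix_j}\,\Pi_{ij}U_{ij}^2\,d\tau .
\]
Differentiate $Q_{ij}$ in the same way, using $d\tau=x_i\,dw_i$ and
holding fixed $w_i$ for the smaller index $i$. Then $U_{ij}$ has
derivative $-(h_j/x_j)U_{ij}$, so the derivative of $Q_{ij}$ is
\begin{align}
-3\frac{h_j}{x_j}Q_{ij}
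&+\int\frac{p(w_i)p'(w_j)}{x_ix_j}\,\Pi_{ij}\frac{U_{ij}^3}{x_j}\,d\tau\nonumber\\
&-\sum_{l\ne i,j}\int\frac{p(w_i)p(w_j)p(w_l)}{x_ix_jx_l}\,
\Pi_{ijl}U_{ij}^2U_{il}\,d\tau .
\label{third}
\end{align}

\textit{Bounds for \eqref{third}.} Whenever $w_a$ and $w_c$ lie in the
support of $p$, we have $|U_{ac}|\le3\bar v\max\{x_a,x_c\}$. Let
$E=\sum_ih_i^2/x_i$ and, for $i<j$,
\[
J_{ij}=\int_{|w_j-1|\le r}\frac{p(w_i)}{x_ix_j}U_{ij}^2\,d\tau
\le\frac92\Big(\frac{h_i^2}{x_i}+\frac{h_j^2}{x_j}\Big).
\]
Thus $\sum_{i<j}J_{ij}\le5nE$. The first two terms of \eqref{third} are
at most $3\bar vQ_{ij}$ and $3\bar v(\Lambda Q_{ij}+\delta J_{ij})$ in
absolute value. For the last term we use
\[
U_{ij}^2|U_{il}|\le6\bar v\,\big(x_lU_{ij}^2+x_jU_{il}^2+x_iU_{jl}^2\big).
\]
If $x_l\ge x_i$, this holds because $|U_{il}|\le3\bar vx_l$. Otherwise it
follows from $|U_{il}|\le3\bar vx_i\le3\bar vx_j$ and
$U_{ij}^2\le2U_{il}^2+2U_{jl}^2$. Each unordered triple occurs three times
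in the sum over $i<j$ and $l$. The last terms of \eqref{third} therefore
total at most
\[
18\bar v\sum_{i<j}\int\frac{p(w_i)p(w_j)}{x_ix_j}U_{ij}^2
\sum_{l\ne i,j}p(w_l)\Pi_{ijl}\,d\tau
\]
in absolute value. By \eqref{dens}, the inequality $1-S\le\log(1/S)$, and
$\Pi\log(1/\Pi)\le k\Pi+e^{-k}$ for $\Pi\in[0,1]$,
\[
\sum_{l\ne i,j}p(w_l)\Pi_{ijl}\le2\Lambda\Pi_{ij}\log(1/\Pi_{ij})+n\delta
\le2\Lambda k\Pi_{ij}+2n\delta .
\]
Collecting terms,
\[
|\nabla^3\psi[h,h,h]|\le\bar v\,\big(42\Lambda k\,Q+200\Lambda n^2\delta\,E\big).
\]
As $\Lambda\le4kn$ and $2^{-k}\le n^{-8}$, we have
$200\Lambda n^2\delta\le n^{-2}$ for large $n$. The entropy term of
$\varphi$ has second differential $n^{-2}E$ and third differential at
most $\bar vn^{-2}E$ in absolute value. Hence
\begin{align}
\label{phi3}
|\nabla^3\varphi[h,h,h]|\le(168k^2/r)\,\bar v\,\nabla^2\varphi[h,h].
\end{align}

\textit{The perspective.} Let $\sigma=\langle\one,x\rangle$,
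$\gamma=\langle\one,h\rangle/\sigma$, $\hat x=x/\sigma$ and
$\hat h=(h-\gamma x)/\sigma$. Then
\[
f_\xi(x+sh)=\sigma(1+\gamma s)\,\varphi\Big(\hat x+\frac s{1+\gamma s}\hat h\Big).
\]
Expanding in $s$ gives
$\nabla^2f_\xi[h,h]=\sigma\nabla^2\varphi(\hat x)[\hat h,\hat h]\ge0$ and
\[
\nabla^3f_\xi[h,h,h]=\sigma\nabla^3\varphi(\hat x)[\hat h,\hat h,\hat h]
-3\gamma\nabla^2f_\xi[h,h].
\]
Here $|\gamma|\le\bar v$, $|\hat h_i|/\hat x_i\le2\bar v$ and
$\bar v\le\|h\|_x$. So \eqref{phi3} gives compatibility with constant
$336k^2/r+3\le340k^2/r$.
\end{proof}

\subsection{The Information in One Query}

\begin{lemma}
\label{l_info}
Let $\xi_1,\dots,\xi_n$ be independent exponential variables with mean
$r$. If a method makes at most $T$ queries about $f_\xi$ and outputs
$x$, then $\Ex\,\psi(x)\le3(rT+1)/n$.
\end{lemma}
\begin{proof}
Fix the random choices of the method. By homogeneity we may assume that
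all queries lie on the simplex, and we regard the output as one more
query. For a query $x$ put
\[
\mu(x)=\min_i\big(\xi_i+(1+r)x_i\big)\ge\psi(x),
\]
and call $i$ \textit{exposed} if $\xi_i+(1-r)x_i\le\mu(x)$. At points near
$x$, an index that is not exposed never attains the minimum in the
definition of $\psi$. So the exposed pairs $(i,\xi_i)$ determine the germ
of $f_\xi$, and we may assume that the oracle returns these pairs.

Such a reply determines $\mu(x)$. About every other index it says exactly
that $\xi_i>\mu(x)-(1-r)x_i$. At any time let $\ell_i=\xi_i$ if $i$ has
been exposed, and otherwise let $\ell_i\ge0$ be the best lower bound on
$\xi_i$ obtained so far. Let $I$ be the set of indices never exposed.
Given the past replies, the variables $\xi_i-\ell_i$, $i\in I$, are again
independent and exponential with mean $r$.

Consider the next query $x$, assuming $I\ne\emptyset$, and put
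\[
\Theta(\tau)=\sum_{i\in I}\big(\tau-(1+r)x_i-\ell_i\big)_+,\qquad
\mu'=\min_{i\in I}\big(\xi_i+(1+r)x_i\big)\ge\mu(x).
\]
Conditionally, $\Pr(\mu'>\tau)=\exp(-\Theta(\tau)/r)$, so $\Theta(\mu')$
is exponential with mean $r$. The query increases $\sum_i\ell_i$ by at
most
\[
\sum_{i\in I}\big(\mu(x)-(1-r)x_i-\ell_i\big)_+\le\Theta(\mu')+2r ,
\]
hence by at most $3r$ in expectation. If $I=\emptyset$, there is no
increase. At the end, therefore, $\Ex\sum_i\ell_i\le3r(T+1)$.

After the final query $x$, every index satisfies
$\ell_i\ge\mu(x)-(1+r)x_i$. Summing gives
$n\psi(x)\le\sum_i\ell_i+3/2$, and the claim follows from $r\le1/2$.
\end{proof}

\begin{theorem}
\label{th_lower}
There are absolute constants $c,C>0$ such that the following holds for
all sufficiently large $n$ and $C\log^2n\le\beta\le n$. Suppose a
randomized method makes at most $c\sqrt{\beta n}/\log n$ queries to a
local oracle. Then there is a $\beta$-compatible function $f$ on
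$[0,1]^n$, continuous on the feasible set $\{x\ge0:\sum_ix_i=1\}$, for
which the output satisfies $f(x)-f^*>1/n$ with probability greater than
$1/2$.
\end{theorem}
\begin{proof}
Take $r=340k^2/\beta$. For a suitable $C$ we have $r\le1/2$, and
$rn\ge340k^2$ tends to infinity with $n$. Each $f_\xi$ is
$\beta$-compatible by Lemma \ref{l_compat}. Draw $\xi$ as in Lemma
\ref{l_info}, and put $\tau=\frac13\sqrt{r/n}$. Then
\[
\Ex\sum_i2(\tau-\xi_i)_+\le n\tau^2/r=1/9 .
\]
So with probability at least $8/9$ some feasible $x'$ has
$x_i'\ge2(\tau-\xi_i)_+$ for all $i$. Since $W_i\ge1/2$, it satisfies
$\psi(x')\ge\tau$. The entropy term varies by less than $1/n$ on the
simplex. On this event, an output with error at most $1/n$ must
therefore have $\psi(x)\ge\tau-2/n\ge\tau/2$.

If $T\le\frac1{100}\sqrt{n/r}$, then Lemma \ref{l_info} and Markov's
inequality give, for large $n$,
\[
\Pr\big(\psi(x)\ge\tau/2\big)\le\frac{18(rT+1)}{\sqrt{rn}}\le\frac14 .
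\]
The success probability, averaged over $\xi$, is at most
$1/9+1/4<1/2$. The same bound then holds for some fixed $\xi$. Finally,
$\sqrt{n/r}=\sqrt{\beta n}/(\sqrt{340}\,k)$.
\end{proof}

\begin{remark}
The hardness does not come from the starting point. Each $f_\xi$ varies
by at most $3$ on the simplex, so Assumption \ref{ass}(iii) holds with
$x^0=\one/n$ and $t_0=3000$ for every $\xi$. Theorem \ref{th_upper} thus
solves these instances to accuracy $1/n$ in
$\Oh(\sqrt{\beta n}\log^3n)$ steps.
\end{remark}

\section{Conclusions}

For objectives satisfying \eqref{box}, the number of evaluations needed
to reach inverse polynomial accuracy is $\sqrt{\beta n}$ up to
logarithmic factors, throughout the range $C\log^2n\le\beta\le n$. This
interpolates between the $\sqrt n$ of path-following and the $n$ of
cutting-plane methods, and it is attained by a deterministic method that
preserves the block structure of the problem.

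The lower bound concerns black-box objectives. It does not apply when an
explicit barrier for the epigraph is available, and it does not show that
the factor $\log(1/\epsilon)$ is necessary. The constants in the algorithm
were chosen for ease of proof, and we make no claim about its practical
speed. Our analysis uses the polyhedral form of the barrier through the
function $\Sigma$. The optimal dependence on $\beta$ for general
self-concordant barriers is left open.

\end{document}
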